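\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\ext}[1]{{\wedge}^{#1}}
\renewcommand{\Pr}{\mathrm{P}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title[Lyapunov exponents in the quantum law of large numbers]{Lyapunov exponents in the quantum law of large numbers: convergence outside a polar set of times}
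\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The law of large numbers for random semigroups says that $e^{A_nt/n}\ldots e^{A_1t/n}$ tends to the semigroup of the mean generator.
Suppose that the rightmost part of the spectrum of this generator consists of isolated eigenvalues of finite multiplicity.
We prove that the corresponding Lyapunov exponents of the infinite composition with step $t/n$ tend to the real parts of these eigenvalues, for all $t>0$ outside a set of zero logarithmic capacity.
This holds for uniformly bounded Bochner measurable i.i.d.\ generators in any complex Banach space, and for a class of unbounded i.i.d.\ generators given by sectorial forms.
No positivity, irreducibility or absolute continuity is assumed.
For unbounded generators the exceptional set is unavoidable: it can contain any prescribed $\sigma$-compact set of zero capacity.
\end{abstract}

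\maketitle

\section{Introduction}

Compositions of random operators describe quantum systems in a fluctuating environment, switched linear systems and diffusion in random flows. Two different statements are known as the law of large numbers (LLN) for such compositions. In the older one the factors are fixed and their number grows. The limit is then described by the Lyapunov exponents \cite{FK,Os}. In the other one the total time is fixed and the step shrinks. The composition $e^{A_nt/n}\ldots e^{A_1t/n}$ then approaches the semigroup $e^{\E A\,t}$ \cite{Ku,OSS}.

Dzhenzher and Sakbaev \cite{DS1} recall both laws and study the second one in Banach spaces, with random quantum channels in view. For bounded generators in $\ell_p$, $1\leq p\leq2$, they obtain strong convergence in the $\ell_2$ norm. Uniformly smooth spaces are treated in \cite{DS2}. Komagorov \cite{Ko} proved almost sure convergence in operator norm for Bochner integrable generators in any Banach space. These results concern bounded time segments.

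This paper asks whether the two laws agree: \emph{do the Lyapunov exponents approach the real parts of the eigenvalues of $\E A$ as the step tends to zero?} The answer determines whether the mean generator predicts the growth and relaxation rates of a typical realization.

Upper bounds follow from subadditivity, and the difficulty lies in the lower bounds. On an infinite time interval every unlikely string of generators occurs, and such strings can send the growing directions into the decaying ones. Already for $2\times2$ matrices, weak convergence of distributions does not imply convergence of exponents \cite{Ki}. The continuity theorem of Avila, Eskin and Viana \cite{AEV} requires the supports to converge too, and here they do not.

For rapidly switched matrices, convergence of the top exponent was proved under positivity assumptions in \cite[Corollary~2.15]{BS}, and under an additional condition on the matrices in \cite[Proposition~6.4]{CMMS}. In infinite dimension, exponents are stable under suitable Gaussian noise \cite{FGQ}, but may collapse to $-\infty$ under other small perturbations \cite{GQ2}. For parabolic equations even the finiteness of the top exponent is a serious problem. It is proved in \cite{HPRY} for advection by a Navier--Stokes flow with non-degenerate noise.

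We give an affirmative answer in an arbitrary complex Banach space, for the leading isolated eigenvalues and for the steps $t/n$ with $t$ outside a set of zero logarithmic capacity. The semigroups must be holomorphic and uniformly quasi-contractive in a sector. They must also obey the LLN in operator norm, with deviation probabilities smaller than any power of $1/n$. They need not be invertible, and independence may be replaced by stationarity and ergodicity. We verify these assumptions for two classes of i.i.d.\ generators, one bounded and one unbounded. In the unbounded class we show that the condition of zero capacity is sharp.

The proof makes the step a complex variable. Subharmonicity is a classical source of lower bounds for exponents \cite{He,CS,SS}, and complex powers of positive matrices are used for this purpose in \cite{LS}. We also borrow the harmonicity of the exponent in the presence of an invariant cone \cite{Ru} and the comparison of products of different lengths \cite{GS}. The ingredient which appears to be new is a chain of discs converging to the step zero (Lemma~\ref{l:chain}). A product of any given length is unlikely to contain a bad string when the step is small enough. The chain carries this information back to the step of interest, with a bound independent of the length.

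The paper is arranged as follows.
In \S\ref{s:def} we state the main result (Theorem~\ref{t:main}), its two applications (Theorems~\ref{t:bdd} and~\ref{t:form}) and its sharpness (Theorem~\ref{t:sharp}).
The main result is proved in \S\ref{s:proof} and the applications in \S\ref{s:adm}.
In \S\ref{s:ex} we construct exceptional times and give two further counterexamples.

\section{Definitions, notation and statements}\label{s:def}

Let $(\Omega,\mathcal F,\Pr)$ be a probability space with an ergodic measure preserving map $\tau$. All Banach spaces are complex. A \emph{random operator} is a map $\Omega\to\Lcal(X)$ which is Bochner measurable in the operator norm or, if $X$ is separable, weakly measurable. Each of the two classes is closed under compositions and under the exterior powers defined below, and norms of random operators are measurable. (For the second class use the Pettis measurability theorem.)

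For $S\in\Lcal(X)$ put
\[
 s_j(S):=\inf\{\norm{S-R}:\ R\in\Lcal(X),\ \operatorname{rank}R<j\}.
\]
In a Hilbert space these are the singular values. Let $\ext jX$ be the completion of the algebraic exterior power in the norm
\[
 \norm y:=\inf\Bigl\{\sum_i\norm{x_{i1}}\ldots\norm{x_{ij}}:\ y=\sum_ix_{i1}\wedge\ldots\wedge x_{ij}\Bigr\}.
\]
The map $S\mapsto\ext jS$ is multiplicative and is a continuous polynomial. So it preserves holomorphy and is uniformly continuous on bounded sets. The next lemma is well known, cf.\ \cite{GQ1}.

\begin{lemma}[on volumes]\label{l:vol}
The numbers $\norm{\ext jS}$ and $s_1(S)\ldots s_j(S)$ are comparable, with constants depending only on $j$.
\end{lemma}

\begin{proof}
Let $m_j$ be the supremum of $\abs{\det(f_a(Sx_b))_{a,b\leq j}}$ over unit $f_a\in X^*$ and $x_b\in X$, and let $m_0:=1$. Clearly $m_j\leq j!\norm{\ext jS}$. An Auerbach basis of the span of $Sx_1,\ldots,Sx_j$ gives $\norm{\ext jS}\leq m_j$. It remains to show that
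\[
 s_j(S)\,m_{j-1}\leq m_j\leq j^2s_j(S)\,m_{j-1}.
\]
If $M=(f_a(Sx_b))_{a,b<j}$ is invertible, put $Rx:=\sum_{a,b<j}(M^{-1})_{ba}f_a(Sx)Sx_b$. Then $\operatorname{rank}R<j$, and the $j\times j$ determinant equals $\det M\cdot f_j((S-R)x_j)$. This gives the left inequality.

For any $R$ of rank less than $j$ there is a combination $x=\sum c_bx_b$ with $Rx=0$, all $\abs{c_b}\leq1$ and some $c_{b_0}=1$. Then $\norm{Sx}\leq j\norm{S-R}$. Replacing $x_{b_0}$ by $x$ and expanding along this column gives the right inequality.
\end{proof}

Fix $\rho\geq0$ and a sector $\Sigma:=\{z\ne0:\abs{\arg z}<\theta\}$, where $0<\theta\leq\pi/2$. A \emph{sectorial random generator} $A$ assigns to each $\omega$ the generator of a $C_0$-semigroup which is holomorphic in $\Sigma$, so that $e^{Az}$ is a random operator and
\[
 \norm{e^{Az}}\leq e^{\rho\abs z}\qquad\text{for all }z\in\Sigma.
\]
Put $A_i:=A\circ\tau^{i-1}$ and
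\[
 U_N(z):=e^{A_Nz}\ldots e^{A_1z}.
\]
I.i.d.\ generators correspond to the shift $\tau$ on a product space. For them the order of the factors does not affect the distribution of $U_N(z)$.

The \emph{Lyapunov exponents with step $h>0$} are
\[
 \lambda_j(h):=\lim_{N\to\infty}\frac1{Nh}\log s_j(U_N(h))\in[-\infty,\rho].
\]
By Lemma~\ref{l:vol} and Kingman's subadditive ergodic theorem, the limits exist almost surely and are not random. They are non-increasing in $j$, and
\begin{equation}\label{eq:king}
 \lambda_1(h)+\ldots+\lambda_j(h)=\inf_N\frac1{Nh}\E\log\norm{\ext jU_N(h)}.
\end{equation}

Let $G$ be the generator of a non-random holomorphic $C_0$-semigroup. We say that the \emph{rapid LLN with limit $G$} holds if for all $t,\varepsilon,m>0$
\begin{equation}\label{eq:lln}
 \Pr\bigl\{\norm{U_n(t/n)-e^{Gt}}>\varepsilon\bigr\}=O(n^{-m})\qquad\text{as }n\to\infty.
\end{equation}

Suppose that for some real $c$ the part of the spectrum of $G$ in the half-plane $\Re z\geq c$ is non-empty and consists of finitely many isolated eigenvalues with Riesz projections of finite rank. List them with algebraic multiplicities as $\mu_1,\ldots,\mu_k$, so that $\Re\mu_1\geq\ldots\geq\Re\mu_k$. We call these numbers \emph{leading eigenvalues} of $G$.

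A Borel subset of the plane is \emph{polar} if its logarithmic capacity is zero. Such a set has Hausdorff dimension zero, and in particular zero length. We use the following facts, see \cite{Ra}. Countable unions of polar sets, and Lipschitz images of compact polar sets, are polar. A subharmonic function on a domain is either identically $-\infty$ or finite outside a polar set. Finally, a non-empty compact polar set $K$ carries a probability measure $\nu$ with $\int\log\abs{\eta-w}\,d\nu(\eta)=-\infty$ for all $w\in K$ (Evans' theorem).

\begin{theorem}[proved in \S\ref{s:proof}]\label{t:main}
Let $A$ be a sectorial random generator in a Banach space, and let the rapid LLN with limit $G$ hold. Let $\mu_1,\ldots,\mu_k$ be leading eigenvalues of $G$. Then there is a polar set $Z$ such that for every $t\in(0,\infty)\setminus Z$ and every $j\leq k$, the exponents $\lambda_j(t/n)$ are finite for all $n\in\N$, and
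\[
 \lim_{n\to\infty}\lambda_j(t/n)=\Re\mu_j.
\]
\end{theorem}

\begin{theorem}[proved in \S\ref{s:adm}]\label{t:bdd}
Let $A_1,A_2,\ldots$ be i.i.d.\ Bochner measurable operators in a Banach space, with $\norm{A_i}\leq\rho$. Then the rapid LLN with limit $\E A$ holds. Hence the conclusion of Theorem~\ref{t:main} holds for any leading eigenvalues of $\E A$.
\end{theorem}

For example, let $A$ be such a random Lindblad generator, restricted to the trace class operators of trace zero. Then $-\lambda_1(h)$ is the exponential rate at which a typical composition of the channels forgets the initial state. Suppose that $\E A$ has leading eigenvalues on this subspace. Then for $t$ outside a polar set, the rate with step $t/n$ tends to the spectral gap of $\E A$. The same applies to Markov generators in $\ell_1$.

We pass to unbounded generators. Let $\Vc\subset\Hc$ be Hilbert spaces with a dense compact embedding, and let $\norm\cdot$ be the norm of $\Hc$. A random sesquilinear form $a$ on $\Vc$ is \emph{admissible} if each $a(x,y)$ is measurable and there are constants $M,\alpha>0$ and $\beta\geq0$ such that
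\begin{enumerate}
 \item[(i)] always $\abs{a(x,y)}\leq M\norm x_\Vc\norm y_\Vc$;
 \item[(ii)] always $\abs{\Im a(x,x)}\leq M(\Re a(x,x)+\beta\norm x^2)$, and $a$ is closable in $\Hc$;
 \item[(iii)] with positive probability, $\Re a(x,x)+\beta\norm x^2\geq\alpha\norm x_\Vc^2$ for all $x\in\Vc$.
\end{enumerate}
Let $-A$ be the operator in $\Hc$ associated with the closure of $a$, and let $-G$ be the operator associated with the closed form $\E a$ \cite[Chapter~VI]{Ka}. The operator $G$ has compact resolvent, and every right half-plane contains finitely many of its eigenvalues.

\begin{theorem}[proved in \S\ref{s:adm}]\label{t:form}
Let the generators $A_1,A_2,\ldots$ come from i.i.d.\ admissible forms. Then they are sectorial and the rapid LLN with limit $G$ holds. Hence the conclusion of Theorem~\ref{t:main} holds for all eigenvalues of $G$, listed by non-increasing real part.
\end{theorem}

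For example, take $A=\Delta-b\cdot\nabla$ on a torus, where $b$ is any uniformly bounded measurable random vector field with $\E b=0$. The field may take just two values. Then for $t$ outside a polar set all the exponents $\lambda_j(t/n)$ are finite, and they tend to the eigenvalues of $\Delta$.

\begin{theorem}[proved in \S\ref{s:ex}]\label{t:sharp}
Let $K\subset(0,\infty)$ be a $\sigma$-compact polar set. There are i.i.d.\ admissible forms in $\Hc=\ell_2$ such that $G$ is self-adjoint, but $\lambda_1(t/n)=-\infty$ for all $t\in K$ and $n\in\N$.
\end{theorem}

Thus a $\sigma$-compact set can consist of exceptional times in Theorem~\ref{t:form} if and only if it is polar. We leave open whether exceptional times can occur for the bounded generators of Theorem~\ref{t:bdd} in infinite dimension.

\section{Proof of Theorem~\ref{t:main}}\label{s:proof}

Decreasing $\theta$, we assume that $e^{Gz}$ is holomorphic in $\Sigma$. Put
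\[
 \mu:=\mu_1+\ldots+\mu_k,\qquad\sigma_j:=\Re(\mu_1+\ldots+\mu_j),\qquad\sigma_0:=0.
\]
Let $P$ be the Riesz projection corresponding to $\mu_1,\ldots,\mu_k$. Then $\Pi:=\ext kP$ is a projection of rank one in $\ext kX$.

\begin{lemma}[on the limit semigroup]\label{l:mean}
As $T\to+\infty$, we have $\norm{\ext je^{GT}}\leq e^{(\sigma_j+o(1))T}$ for $j\leq k$, and $e^{-\mu T}\ext ke^{GT}\to\Pi$ in norm.
\end{lemma}

\begin{proof}
The spectrum of $G$ on $\ker P$ lies in $\Re z<\Re\mu_k$ and meets every closed right half-plane in a compact set. The growth bound of a holomorphic semigroup equals its spectral bound \cite[\S IV.3]{EN}. So $\norm{e^{GT}(I-P)}\leq Ce^{bT}$ for some $b<\Re\mu_k$.

The Riesz projection of the eigenvalues with real part greater than $\Re\mu_j$ has rank less than $j$. Subtracting the corresponding part of $e^{GT}$ gives $s_j(e^{GT})\leq C(1+T)^ke^{T\Re\mu_j}$. Now Lemma~\ref{l:vol} gives the first claim.

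For the second claim take unit vectors $x_i$, write $x_i=Px_i+(I-P)x_i$, and expand $e^{GT}x_1\wedge\ldots\wedge e^{GT}x_k$. The term with no factor from $\ker P$ is $e^{\mu T}\Pi(x_1\wedge\ldots\wedge x_k)$. A term with $l\geq1$ such factors has norm at most $Ce^{lbT}\norm{\ext{k-l}e^{GT}}$. This is $o(e^{\sigma_kT})$, since $\sigma_{k-l}+lb<\sigma_k$.
\end{proof}

Write $\Pi y=\varphi(y)y_0$, where $\varphi(y_0)=1$. Replace the norm of $\ext kX$ by the equivalent norm $\max\{\abs{\varphi(y)},\norm{y-\Pi y}\}$. Call an operator $S$ in $\ext kX$ \emph{good} if $\norm{S-\Pi}\leq1/3$. For any operator $W$ in $\ext kX$ put $g(W):=\varphi(Wy_0)$.

\begin{lemma}[on good operators]\label{l:cone}
Let $W$ be a product of $l\geq1$ good operators, and let $W'$ be another product of good operators. Then
\begin{gather*}
 (2/3)^l\leq\abs{g(W)}\leq(4/3)^l,\qquad \abs{g(W)}\leq\norm W\leq4\abs{g(W)},\\
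 \abs{g(W'W)}\geq\tfrac12\abs{g(W')}\abs{g(W)}.
\end{gather*}
\end{lemma}

\begin{proof}
Consider the cone $\mathcal K:=\{y:\norm y=\abs{\varphi(y)}\}$. For a good $S$ and $y\in\mathcal K$ we have
\[
 \tfrac23\norm y\leq\abs{\varphi(Sy)}\leq\tfrac43\norm y,\qquad
 \norm{(I-\Pi)Sy}\leq\tfrac13\norm y\leq\tfrac12\abs{\varphi(Sy)}.
\]
So $S$ preserves $\mathcal K\setminus\{0\}$, and the first claim follows.

If $w\in\ker\varphi$ and $\norm w\leq1$, then $y_0+w\in\mathcal K$, and so $g(W)+\varphi(Ww)\ne0$. Since $w$ may be multiplied by any scalar of modulus at most one,
\begin{equation}\label{eq:dual}
 \abs{\varphi(Ww)}\leq\abs{g(W)}\norm w\qquad\text{for }w\in\ker\varphi.
\end{equation}
Hence $\norm{W(y_0+w)}\leq2\abs{g(W)}$ for $\norm w\leq1$. A unit vector $y$ has the form $(\varphi(y)-1)y_0+(y_0+w)$ with such a $w$, which gives the second claim.

Finally, $Wy_0=g(W)(y_0+w)$ with $w\in\ker\varphi$ and $\norm w\leq1/2$. So \eqref{eq:dual} for $W'$ gives the third claim.
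\end{proof}

For $z\in\Sigma$ define
\[
 F_N(z):=e^{-N\mu z}\ext kU_N(z),\qquad
 u_N(z):=\E\max\Bigl\{\frac1N\log\norm{F_N(z)},\,-1\Bigr\}.
\]
The logarithm of the norm of a holomorphic function is subharmonic. The expression under the expectation is bounded on bounded subsets of $\Sigma$, uniformly in $N$ and $\omega$. Hence $u_N$ is continuous and subharmonic. The operator $F_{lN}$ is the product of the operators $F_N\circ\tau^{iN}$, $0\leq i<l$, so
\begin{equation}\label{eq:mono}
 u_{lN}\leq u_N\qquad\text{for }l,N\in\N.
\end{equation}
By Kingman's theorem, $\frac1N\log\norm{F_N(z)}$ tends almost surely to a constant $L(z)\geq-\infty$. So $u_N\to u:=\max\{L,-1\}$, and $u$ is subharmonic by \eqref{eq:mono}. For real $h>0$,
\begin{equation}\label{eq:L}
 L(h)=h\bigl(\lambda_1(h)+\ldots+\lambda_k(h)-\sigma_k\bigr).
\end{equation}

Let $D(z,r)$ denote the open disc with centre $z$ and radius $r$. By Lemma~\ref{l:mean}, for every large $T$ there is $r>0$ such that the closure of $D(T,4r)$ lies in $\Sigma$ and
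\begin{equation}\label{eq:T}
 \norm{e^{-\mu\zeta}\ext ke^{G\zeta}-\Pi}\leq1/6\qquad\text{for }\zeta\in D(T,4r).
\end{equation}
Fix such $T$ and $r$. Put $B_n:=D(T/n,r/n)$, and write $2B_n$ and $3B_n$ for the concentric discs of double and triple radius.

\begin{lemma}[on harmonic approximation]\label{l:harm}
Fix $m\geq2$. For all large enough $n$ and all $N$ with $n^2\leq N\leq n^m$ there is a harmonic function $H_{n,N}$ on $3B_n$ such that on this disc
\[
 \abs{H_{n,N}}\leq\frac1n,\qquad\abs{u_N-H_{n,N}}\leq\frac3N,\qquad u_N-u_{8N}\leq\frac3N.
\]
\end{lemma}

\begin{proof}
First we extend \eqref{eq:lln} to complex times. The functions $\zeta\mapsto U_n(\zeta/n)-e^{G\zeta}$ are holomorphic and locally bounded in $\Sigma$, uniformly in $n$ and $\omega$. For each $\varepsilon>0$ there are $\varepsilon'>0$ and finitely many positive rationals with the following property: if one of these functions has norm at most $\varepsilon'$ at these points, then it has norm at most $\varepsilon$ on $D(T,4r)$. Indeed, otherwise norming functionals would give a locally bounded sequence of scalar holomorphic functions which tends to zero at all positive rationals but not uniformly on the disc. This contradicts Vitali's theorem. So by \eqref{eq:lln} and \eqref{eq:T} the numbers
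\[
 q_n:=\Pr\{F_n(\zeta/n)\text{ is not good for some }\zeta\in D(T,4r)\}
\]
decrease faster than any power of $n$.

For large $n$ and $z\in3B_n$, both $nz$ and $(n+1)z$ lie in $D(T,4r)$. Let $\Omega'$ be the event that $F_n(z)\circ\tau^i$ and $F_{n+1}(z)\circ\tau^i$ are good for all $z\in3B_n$ and $0\leq i<8N$. Then
\begin{equation}\label{eq:bad}
 \Pr(\Omega\setminus\Omega')\leq8N(q_n+q_{n+1})=o(1/N)
\end{equation}
as $n\to\infty$, uniformly in $N\leq n^m$.

Since $N\geq n^2$, the number $N$ is a sum of at most $N/n$ terms equal to $n$ or $n+1$. So on $\Omega'$ each of the operators $F_N(z)\circ\tau^{iN}$, $0\leq i<8$, is a product of at most $N/n$ good operators. By Lemma~\ref{l:cone}, on $\Omega'$ the holomorphic function $g(F_N(z))$ has no zeros in $3B_n$, and $\bigl|\log\abs{g(F_N(z))}\bigr|\leq N/n$. Hence
\[
 H_{n,N}(z):=\frac1N\E\bigl(\mathbf 1_{\Omega'}\log\abs{g(F_N(z))}\bigr)
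\]
is harmonic and satisfies the first inequality. The same lemma shows that on $\Omega'$ the truncation at $-1$ in $u_N$ and $u_{8N}$ has no effect, and that
\[
 0\leq\log\norm{F_N}-\log\abs{g(F_N)}\leq\log4,\qquad
 \norm{F_{8N}}\geq8^{-8}\prod_{i=0}^7\norm{F_N\circ\tau^{iN}}.
\]
Together with \eqref{eq:bad} this gives $\abs{u_N-H_{n,N}}\leq(\log4+o(1))/N$ and $u_N-u_{8N}\leq(\log8+o(1))/N$.
\end{proof}

Lemma~\ref{l:harm} controls only products of polynomial length. The next lemma passes to infinite length. Integrals over discs are taken with respect to area, and $\abs B$ is the area of $B$.

\begin{lemma}[on a chain of discs]\label{l:chain}
For all large enough $n$ there is a superharmonic function $\Delta_n\geq0$ on $B_n$ such that
\[
 u\geq-\frac1n-\Delta_n\quad\text{on }B_n,\qquad\int_{B_n}\Delta_n\leq\frac{18\abs{B_n}}{n^3}.
\]
\end{lemma}

\begin{proof}
Put $\kappa:=r/(T+r)$, and choose $m\geq3$ with $(1+\kappa/2)^m\geq8$. Define
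\[
 n_0:=n,\qquad n_{j+1}:=\lfloor(1+\kappa)n_j\rfloor,\qquad N_j:=8^jn^3.
\]
For $n\geq2/\kappa$ we have $(1+\kappa/2)^jn\leq n_j\leq2^jn$, and hence $n_j^2\leq N_j\leq n_j^m$. So for large $n$ Lemma~\ref{l:harm} applies to all the pairs $(n_j,N_j)$. Moreover,
\begin{equation}\label{eq:incl}
 B_{n_j}\subset2B_{n_{j+1}},
\end{equation}
because $\abs{n_jz-T}<r$ implies $\abs{n_{j+1}z-T}<(1+\kappa)r+\kappa T=2r$.

Fix $J\in\N$. For $0\leq j\leq J$ put
\[
 \delta_j:=H_{n_j,N_j}+\frac3{N_j}-u_{N_J},\qquad I_j:=\int_{B_{n_j}}(u_{N_j}-u_{N_J}).
\]
The function $\delta_j$ is superharmonic on $3B_{n_j}$. By \eqref{eq:mono} and Lemma~\ref{l:harm}, on this disc
\begin{equation}\label{eq:delta}
 0\leq u_{N_j}-u_{N_J}\leq\delta_j\leq u_{N_j}-u_{N_J}+\frac6{N_j}.
\end{equation}
The mean of a superharmonic function over concentric discs does not increase with the radius. So for $j<J$, by \eqref{eq:incl} and \eqref{eq:delta},
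\[
 \int_{B_{n_j}}(u_{N_{j+1}}-u_{N_J})\leq\int_{2B_{n_{j+1}}}\delta_{j+1}\leq4\int_{B_{n_{j+1}}}\delta_{j+1}\leq4I_{j+1}+\frac{24\abs{B_n}}{N_{j+1}}.
\]
Since $u_{N_j}-u_{N_{j+1}}\leq3/N_j$ on $B_{n_j}$, we obtain $I_j\leq4I_{j+1}+6\abs{B_n}/N_j$. But $I_J=0$, and therefore
\[
 I_0\leq6\abs{B_n}\sum_{j\geq0}\frac{4^j}{8^jn^3}=\frac{12\abs{B_n}}{n^3}.
\]
Thus $\int_{B_n}\delta_0\leq18\abs{B_n}/n^3$ for every $J$. As $J\to\infty$, the function $\delta_0$ increases to $\Delta_n:=H_{n,n^3}+3/n^3-u$. This function has the required properties by monotone convergence and the bound $H_{n,n^3}\geq-1/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
We first show that for all $t>0$ outside a polar set
\begin{equation}\label{eq:low}
 \liminf_{n\to\infty}\bigl(\lambda_1(t/n)+\ldots+\lambda_k(t/n)\bigr)\geq\sigma_k.
\end{equation}
Take $t_0>0$, and put $D_0:=D(t_0,rt_0/(2T))$ and $n':=\lceil nT/t_0\rceil$. For large $n$ and all $t\in D_0$ we have $t/n\in B_{n'}$. By Lemma~\ref{l:chain}, the integral of $\Delta_{n'}(t/n)$ over $t\in D_0$ is $O(n^{-3})$. Hence the series
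\[
 \sum_n n\,\Delta_{n'}(t/n),
\]
taken over large $n$, has a finite integral over $D_0$. Its terms are non-negative and superharmonic in $t$. So its sum is superharmonic, and is finite outside a polar set. For real $t\in D_0$ outside this set, $n\Delta_{n'}(t/n)\to0$, and thus
\[
 \liminf_{n\to\infty}\frac nt\,u(t/n)\geq-\lim_{n\to\infty}\frac n{tn'}=-\frac{t_0}{tT}\geq-\frac2T.
\]
Cover $(0,\infty)$ by countably many discs $D_0$, and let $T$ run over all large integers. We get $\liminf\frac ntu(t/n)\geq0$ outside a polar set. For such $t$ and large $n$ we have $u(t/n)>-1$, so $u(t/n)=L(t/n)$. Now \eqref{eq:L} gives \eqref{eq:low}.

Next we show that for all $t>0$ and $j\leq k$
\begin{equation}\label{eq:up}
 \limsup_{n\to\infty}\bigl(\lambda_1(t/n)+\ldots+\lambda_j(t/n)\bigr)\leq\sigma_j.
\end{equation}
For fixed $l\in\N$, the operators $U_{ln}(t/n)$ are uniformly bounded and tend to $e^{Glt}$ in probability. By \eqref{eq:king} and Jensen's inequality, the left side of \eqref{eq:up} is at most $\frac1{lt}\log\norm{\ext je^{Glt}}$. Let $l\to\infty$ and apply Lemma~\ref{l:mean}.

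Call $j$ a \emph{gap index} if $j\in\{0,k\}$, or if $0<j<k$ and $\Re\mu_j>\Re\mu_{j+1}$. For a gap index $j\geq1$ the numbers $\mu_1,\ldots,\mu_j$ are themselves leading eigenvalues, so \eqref{eq:low} holds with $j$ in place of $k$. Hence for $t$ outside a polar set, $\lambda_1(t/n)+\ldots+\lambda_j(t/n)\to\sigma_j$ at every gap index.

Let $i<j$ be consecutive gap indices, so that $\Re\mu_{i+1}=\ldots=\Re\mu_j$. The arithmetic mean of $\lambda_{i+1}(t/n),\ldots,\lambda_j(t/n)$ tends to $\Re\mu_j$. By \eqref{eq:up} for $i+1$, the largest of these numbers has upper limit at most $\Re\mu_j$. So all of them tend to $\Re\mu_j$.

It remains to prove finiteness. The function $L$ is the decreasing limit of the functions $2^{-i}\E\log\norm{F_{2^i}}$, each of which is subharmonic or identically $-\infty$. By \eqref{eq:low}, $L\not\equiv-\infty$. So $L$ is subharmonic, and the set $Z_0:=\{L=-\infty\}$ is polar. By \eqref{eq:L}, the exponents $\lambda_1(t/n),\ldots,\lambda_k(t/n)$ are finite for all $n$, unless $t$ lies in the polar set $\bigcup_nnZ_0$.
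\end{proof}

\section{Generators satisfying the rapid law}\label{s:adm}

In this section $t>0$ is fixed. Given $n$, put $A(s):=A_i$ for $(i-1)t/n\leq s<it/n$. Let $U(s)$ be the propagator of the equation $y'=A(s)y$ from time $0$ to time $s$, so that $U(t)=U_n(t/n)$. We say that something holds \emph{with high probability} if it fails with probability $O(e^{-cn})$ for some $c>0$.

\begin{proof}[Proof of Theorem~\ref{t:bdd}]
The generator is clearly sectorial. We integrate by parts, as in \cite{BFGY,Ko}. Put $G:=\E A$ and $\Gamma(s):=\int_0^s(A(s')-G)\,ds'$. Then
\[
 \frac d{ds}\Bigl(e^{G(t-s)}(I-\Gamma(s))U(s)\Bigr)=e^{G(t-s)}\bigl(G\Gamma(s)-\Gamma(s)A(s)\bigr)U(s).
\]
Hence
\[
 \norm{U(t)-e^{Gt}}\leq(1+2\rho t)\,te^{\rho t}\,Y_n,\qquad Y_n:=\frac1n\max_{j\leq n}\Bigl\|\sum_{i\leq j}(A_i-G)\Bigr\|.
\]
By the strong law for Bochner integrable vectors and bounded convergence, $\E Y_n\to0$. Changing one $A_i$ changes $Y_n$ by at most $2\rho/n$. So by the bounded differences inequality \cite{Mc}, for each $\varepsilon>0$ we have $Y_n\leq\varepsilon$ with high probability.
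\end{proof}

Now let $a$ be an admissible form. Adding a multiple of the inner product to $a$ multiplies all the semigroups by the same scalar exponential. So we may assume that $\beta=0$ and $\Re a(x,x)\geq\norm x^2$.

We recall some standard properties of sectorial forms \cite[Chapters~VI and~IX]{Ka}. The semigroups $e^{Az}$ and $e^{Gz}$ are holomorphic and contractive in a sector depending only on $M$. Let $\Vc_a$ be the domain of the closure of $a$, with the norm $\norm x_a:=(\Re a(x,x))^{1/2}$. Let $\norm\cdot_*$ be the norm of its antidual $\Vc_a^*$. The embeddings
\[
 \Vc\subset\Vc_a\subset\Hc\subset\Vc_a^*\subset\Vc^*
\]
are dense and bounded uniformly in $\omega$. The operator $A$ extends to a map $\Vc_a\to\Vc_a^*$ of norm at most $1+M$. The resolvents of $A$ are strong limits of Galerkin approximations on fixed finite-dimensional subspaces of $\Vc$. So they are weakly measurable, and so is $e^{Az}$. Thus $A$ is a sectorial random generator.

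Let $\Cc$ be the event in (iii), and put $p:=\Pr(\Cc)>0$. On $\Cc$ we have $\Vc_a=\Vc$, with uniformly equivalent norms. Along a solution, every object depending on the form $a$ is evaluated at the form which acts at the current time $s$.

\begin{lemma}[on a single vector]\label{l:strong}
For any $x\in\Hc$ and $\varepsilon>0$ we have $\norm{U(t)x-e^{Gt}x}\leq\varepsilon$ with high probability.
\end{lemma}

\begin{proof}
By contractivity we may take $x$ in the domain of $G$. Then $v(s):=e^{Gs}x$ is continuous in $\Vc$ and continuously differentiable in $\Hc$. Put $\psi(s):=Av(s)-Gv(s)\in\Vc_a^*$. The norm $\norm{\psi(s)}_*$ is bounded uniformly in $\omega$ and $s\leq t$, and $\E\psi(s)=0$ in $\Vc^*$. Below, $C$ does not depend on $\varepsilon$ or $n$.

Take a dense sequence $y_1=0,y_2,\ldots$ in $\Vc$. It is dense in every $\Vc_a^*$. Let $f_0(s)$ be the first among $y_1,\ldots,y_J$ which is nearest to $\psi(s)$ in $\Vc_a^*$. It is a measurable function of $a$ and $s$. By dominated convergence we can fix $J$ such that $\int_0^t\E\norm{\psi-f_0}_*^2\,ds\leq\varepsilon^2$. Put
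\[
 f(s):=f_0(s)-p^{-1}\mathbf 1_\Cc\,\E f_0(s).
\]
Then $f$ is bounded, takes values in a finite-dimensional subspace of $\Vc$, and $\E f(s)=0$. We have $\norm{\E f_0}_{\Vc^*}\leq C\,\E\norm{\psi-f_0}_*$, and on $\Cc$ the norms $\norm\cdot_*$ and $\norm\cdot_{\Vc^*}$ are equivalent. Hence
\begin{equation}\label{eq:f}
 \int_0^t\E\norm{\psi-f}_*^2\,ds\leq C\varepsilon^2.
\end{equation}

Now evaluate $\psi$ and $f$ along the solution. Put $\Gamma(s):=\int_0^sf$ and $w(s):=U(s)x-v(s)-\Gamma(s)$. Then $w(0)=0$, and on each of the $n$ time intervals
\[
 w'=Aw+(A\Gamma+\psi-f)\qquad\text{in }\Vc_a^*.
\]
Pairing with $w$ gives
\[
 \frac12\frac d{ds}\norm w^2\leq-\norm w_a^2+\norm{A\Gamma+\psi-f}_*\norm w_a\leq\frac14\norm{A\Gamma+\psi-f}_*^2.
\]
Therefore
\[
 \norm{U(t)x-v(t)}^2\leq C\sup_{s\leq t}\norm{\Gamma(s)}_\Vc^2+C\int_0^t\norm{\psi-f}_*^2\,ds.
\]
The integral is a sum of $n$ independent terms of size $O(1/n)$, and its mean is bounded by \eqref{eq:f}. Each $\Gamma(it/n)$ is a sum of independent centred vectors of size $O(1/n)$ in a fixed finite-dimensional space. Between these times $\Gamma$ varies by $O(1/n)$. By Hoeffding's inequality and a union bound over $i$, the right side is at most $C\varepsilon^2$ with high probability. Since $\varepsilon$ is arbitrary, the lemma follows.
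\end{proof}

\begin{lemma}[on compactness]\label{l:comp}
For any $\varepsilon>0$ there is a non-random orthogonal projection $Q$ of finite rank such that $\norm{e^{Gt}(I-Q)}\leq\varepsilon$, and $\norm{U(t)(I-Q)}\leq\varepsilon$ with high probability.
\end{lemma}

\begin{proof}
Take $0<\delta<t$. The embedding $\Hc\subset\Vc^*$ is compact. So there is $Q$ such that $\norm x_{\Vc^*}\leq\sqrt\delta$ for all unit vectors $x\in\ker Q$. For such an $x$ put $y(s):=U(s)x$ and $\gamma(s):=\norm{y(s)}_a$. The energy identity gives $\int_0^t\gamma^2\leq1/2$, and the equation gives $\norm{y'}_{\Vc^*}\leq C\gamma$. So at almost every time $s$ at which $\Cc$ occurs,
\[
 \norm{y(t)}^2\leq\norm{y(s)}^2\leq\norm{y(s)}_\Vc\norm{y(s)}_{\Vc^*}\leq C\gamma(s)\Bigl(\sqrt\delta+\int_0^s\gamma\Bigr).
\]
Divide by $s$ and integrate over these times in $[\delta,t]$. The function $\sqrt\delta/s$ has norm at most $1$ in $L_2(\delta,t)$. By Hardy's inequality, $\frac1s\int_0^s\gamma$ has norm at most $\sqrt2$ there. Thus by the Cauchy--Schwarz inequality
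\[
 \norm{U(t)(I-Q)}^2\int_\delta^t\mathbf 1_\Cc(s)\,\frac{ds}s\leq C,
\]
where $C$ does not depend on $\delta$, $n$ or $\omega$. By Hoeffding's inequality, the integral is at least $\frac p2\log(t/\delta)$ with high probability.

The same computation for the coercive form $\E a$ gives $\norm{e^{Gt}(I-Q)}^2\log(t/\delta)\leq C$. It remains to take $\delta$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:form}]
Take $Q$ from Lemma~\ref{l:comp}, and apply Lemma~\ref{l:strong} to a basis of its range. We get $\norm{U(t)-e^{Gt}}\leq3\varepsilon$ with high probability, which proves \eqref{eq:lln}. Now apply Theorem~\ref{t:main} to the eigenvalues in each half-plane $\Re z\geq-l$, $l\in\N$, and take the union of the polar sets.
\end{proof}

\section{Examples}\label{s:ex}

Below $e_1,e_2,\ldots$ is the standard basis of $\ell_p$, where $1\leq p<\infty$, and $\xi$ is a random variable with $\Pr\{\xi=k\}=2^{-k}$ for $k\in\N$.

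In the first construction a rare string of generators turns all the slowly decaying modes through a right angle, into modes with very strong damping.

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
We may assume that $K$ is non-empty. Replacing $K$ by $\bigcup_nK/n$, we see that it suffices to get $\lambda_1(h)=-\infty$ for all $h\in K$. Write $K=\bigcup_{i\in\N}K_i$ with non-empty compact sets $K_i$, chosen so that for some integers $l_i\geq0$
\[
 w_i(h):=\frac\pi{2h}-l_i\in[0,1]\qquad\text{for }h\in K_i.
\]
The sets $w_i(K_i)$ are compact and polar. Let $\nu$ be a convex combination, with positive weights, of the measures given for them by Evans' theorem. Then $\nu$ is a probability measure on $[0,1]$, and
\begin{equation}\label{eq:evans}
 \int\log\abs{\eta-w_i(h)}\,d\nu(\eta)=-\infty\qquad\text{for }h\in K_i.
\end{equation}

Let $D$ be the diagonal operator in $\ell_2$ with entries $1=d_1<d_2<\ldots\to\infty$, to be chosen below. Define skew-adjoint operators $J_k$ by
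\[
 J_ke_j:=e_{j+k},\quad J_ke_{j+k}:=-e_j\quad(j\leq k),\qquad J_ke_j:=0\quad(j>2k).
\]
Let $\xi$, a variable $\eta$ with distribution $\nu$, and a uniform random sign be independent. Independently of them, let $A$ be one of
\[
 -D,\qquad\pm J_\xi,\qquad\pm\eta J_\xi,
\]
each type having probability $1/3$. The corresponding form is admissible, with $\norm x_\Vc:=\norm{D^{1/2}x}$ and $M=\alpha=\beta=1$. Here $G=-D/3$.

Let $P_k$ be the orthogonal projection onto the span of $e_1,\ldots,e_k$. Then $P_ke^{J_ks}P_k=(\cos s)P_k$ for real $s$. Hence
\begin{equation}\label{eq:kill}
 \norm{e^{-Dh}e^{J_ks}e^{-Dh}}\leq\abs{\cos s}+2e^{-hd_{k+1}}.
\end{equation}

Take $h\in K_i$, and put $N:=l_i+3$. Consider the event that the types, the signs and the values of $\xi$ make $A_1,\ldots,A_N$ equal to
\[
 -D,\quad\underbrace{J_k,\ \ldots,\ J_k}_{l_i},\quad\eta J_k,\quad-D.
\]
This event is independent of $\eta$, and its probability $c_{ik}>0$ does not depend on $D$. On it we apply \eqref{eq:kill} with $s=(l_i+\eta)h=\pi/2+(\eta-w_i(h))h$. Outside it we use $\norm{U_N(h)}\leq1$. By \eqref{eq:king},
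\begin{equation}\label{eq:sharp}
 Nh\,\lambda_1(h)\leq c_{ik}\int\log\bigl(h\abs{\eta-w_i(h)}+2e^{-hd_{k+1}}\bigr)\,d\nu(\eta).
\end{equation}
The integral is continuous in $h\in K_i$. By \eqref{eq:evans} it decreases to $-\infty$ as $d_{k+1}\to\infty$, and by Dini's theorem it does so uniformly on $K_i$. Choose successively $d_{k+1}\geq d_k+1$ so that the right side of \eqref{eq:sharp} is at most $-k$ for all $i\leq k$ and $h\in K_i$. Letting $k\to\infty$ with $i$ and $h$ fixed, we obtain $\lambda_1(h)=-\infty$.
\end{proof}

The last two examples concern the assumptions of Theorem~\ref{t:bdd}. In both, the top exponent stays away from the spectral bound of $\E A$ for every step.

\begin{example}[the eigenvalues must be isolated]
This is a random version of Kakutani's weighted shift. Let $v(m)$ be the exponent of $2$ in the integer $m$. Define $A$ in $\ell_p$ by $Ae_m:=e_{m+1}$ if $2v(m)<\xi$, and $Ae_m:=0$ otherwise. Then $\norm A\leq1$, and $A$ is Bochner measurable since it takes countably many values.

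The mean $\E A$ is the weighted shift with weights $4^{-v(m)}$. Since $\sum_{m\leq N}v(m)\leq N$, its spectral radius is at least $1/4$. The spectrum of a weighted shift is invariant under rotations. So the spectrum of $\E A$ contains a real number which is at least $1/4$.

By the Borel--Cantelli lemma, almost surely $\max_{i\leq N}\xi_i\leq\frac32\log_2N$ for all large $N$. Then $A_1,\ldots,A_N$ annihilate $e_m$ whenever $m$ is divisible by $2^j$, where $j:=\lceil\frac34\log_2N\rceil$. So any product of $2^j\leq2N^{3/4}$ factors from this list vanishes, and
\[
 1\leq\norm{U_N(h)}\leq\sum_{l\leq2N^{3/4}}\frac{(Nh)^l}{l!}=e^{o(N)}.
\]
Thus $\lambda_1(h)=0$ for all $h>0$.
\end{example}

\begin{example}[weak measurability is not enough]
Let $A$ be the diagonal operator in $\ell_p$ whose first entry is $1/2$ and whose other entries are independent uniform signs. It is weakly measurable and bounded, as in \cite{DS1}, and $1/2$ is a leading eigenvalue of $\E A$. Almost surely, for each $N$ there is a coordinate at which all of $A_1,\ldots,A_N$ have the entry $+1$. So $\norm{U_N(h)}=e^{Nh}$, and $\lambda_1(h)=1$ for all $h>0$.
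\end{example}

\end{document}
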